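# Sharp Eradication Thresholds for Arboviral Diseases under Time-Dependent Controls and Seasonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how far the basic reproduction number $\mathcal R_0$ must be lowered to guarantee eradication of an arboviral disease when the controls and the environment vary in time. We use an SEIR–SEI model with standard incidence, disease-induced death, vaccination and waning immunity. Its coefficients are bounded measurable functions of time, and its case fatality is at most $p<1$. We derive a number $\mathcal R_*\le1$ that depends only on $p$, the host demography, and the rates of vaccination and waning. We prove that $\mathcal R_0<\mathcal R_*$ implies eradication from every feasible initial state. When the demographic, vaccination and waning rates are periodic, no larger number has this property for all choices of the remaining coefficients.

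Without vaccination and waning, $\mathcal R_*=1$ for $p\le1/2$ and $\mathcal R_*=2\sqrt{p(1-p)}$ for $p>1/2$. In the first case, $\mathcal R_0\le1$ is necessary and sufficient for eradication in every periodic environment and under every periodic control. With constant demography, vaccination at any constant positive rate gives $\mathcal R_*<1$ for every $p>0$, even if protection is lifelong. Finally, for $p\le1/2$, periodic parameters and no vaccination, we characterize when bounded protection, treatment and vector control can eradicate the disease.

## 1 Introduction

Dengue, chikungunya, yellow fever and West Nile fever are carried by mosquitoes whose abundance, survival and biting rate follow the weather. The measures taken against them also vary in time, since vaccination, personal protection, treatment and spraying are organized in campaigns. A useful criterion for eradication must therefore allow for time-dependent coefficients.

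The usual criterion, $\mathcal R_0<1$, concerns small introductions only. When the disease kills some of its hosts, the bites are shared among fewer survivors, and an established infection may persist although $\mathcal R_0<1$. This is the backward bifurcation phenomenon [6, 7, 8].

Several works study it for constant coefficients. In [10], Jiang and Qiu classify the dynamics of a West Nile virus model through the theory of competitive systems. Blayneh et al. [4] combine a bifurcation analysis with an optimal control problem. In [1, 2], Abboubakar, Kamgang and Tieudjo consider an arboviral model with an aquatic vector stage. Our starting point is [2], which computes the saddle-node threshold of the uncontrolled model and then introduces five time-dependent controls aimed at eradication. The threshold is obtained by counting equilibria, so it gives no information once those controls are applied.

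For periodic coefficients, $\mathcal R_0$ was defined by Bacaër and Guernaoui [3] and by Wang and Zhao [13], and persistence for $\mathcal R_0>1$ is well understood [12]; see also the review [5]. Gao, Lou and Ruan [9] prove that $\mathcal R_0$ is a global threshold for a periodic Ross–Macdonald model, which has no disease-induced death. For a seasonal malaria model with such deaths, Lou and Zhao [11] obtain extinction when $\mathcal R_0<1$ and the invasion is small. The standard way to treat large invasions is to replace the host population by a lower bound. This requires $\mathcal R_0$ to lie below one by a positive margin as soon as the disease is fatal.

To our knowledge, no earlier work decides whether that margin is necessary under time-dependent forcing, or finds its size. We settle both questions for the model of [2], with all rates allowed to depend on time and case fatality at most $p<1$.

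1. We derive a number $\mathcal R_*$ such that $\mathcal R_0<\mathcal R_*$ implies global eradication (Theorem 1), and give closed formulas for it (Theorem 2).
2. Without vaccination and waning, no margin is needed if $p\le1/2$ (Corollary 1).
3. For periodic demography, vaccination and waning, $\mathcal R_*$ is the best bound that holds for all values of the other coefficients (Theorem 3).
4. Without vaccination and waning, and with constant fatality $p>1/2$, the bound is attained asymptotically in each periodic environment as the host life expectancy grows (Theorem 4).

The difficulty is that the loss of susceptibles acts when a host is infected, whereas the concentration of bites also acts later, when that host infects vectors. With arbitrary forcing, the two effects cannot be cancelled directly. We bring them to the same instant by removing from the host population, in advance, the deaths that current infections may still cause.

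Section 2 presents the model and the threshold results. Section 3 applies them to the control problem of [2], Section 4 discusses numerical values, and Section 5 concludes. The longer proofs are in the appendices.

## 2 The time-dependent model and its analysis

Hosts are susceptible ($S_h$), exposed ($E_h$), infectious ($I_h$) or immune ($R_h$), with total $N_h$. Adult vectors are susceptible ($S_v$), exposed ($E_v$) or infectious ($I_v$), with total $N_v$. The model is

$$
\begin{aligned}
\dot S_h&=\Lambda_h-(\lambda_h+\mu_h+\phi)S_h+wR_h, &\qquad \dot S_v&=\Lambda_v-(\lambda_v+\mu_v)S_v,\\
\dot E_h&=\lambda_hS_h-(\mu_h+\gamma_h)E_h, & \dot E_v&=\lambda_vS_v-(\mu_v+\gamma_v)E_v,\\
\dot I_h&=\gamma_hE_h-(\mu_h+\delta+\sigma)I_h, & \dot I_v&=\gamma_vE_v-\mu_vI_v,\\
\dot R_h&=\sigma I_h+\phi S_h-(\mu_h+w)R_h,
\end{aligned}\tag{1}
$$

with forces of infection

$$
\lambda_h=\beta_h\frac{\eta_vE_v+I_v}{N_h},\qquad \lambda_v=\beta_v\frac{\eta_hE_h+I_h}{N_h}.
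$$

Here $\phi$, $w$, $\sigma$ and $\delta$ are the rates of vaccination, waning, recovery and disease-induced death. The constants $\eta_h,\eta_v\in[0,1]$ measure the infectiousness of the exposed classes. We assume throughout:

- **(H1)** All other coefficients are nonnegative, bounded, measurable functions on $\mathbb R$. The functions $\Lambda_h,\mu_h,\gamma_h,\mu_v,\gamma_v$ are bounded away from zero.
- **(H2)** There is $p\in[0,1)$ with $\delta(t)\le p\,(\delta(t)+\sigma(t))$ for all $t$.

Thus $p$ bounds the case fatality. Coefficients given only for $t\ge0$ are extended to negative times, periodically if they are periodic. We speak of the *periodic case* when all coefficients are $T$-periodic, except that $\Lambda_v$ may differ from a $T$-periodic function by a term that tends to zero.

**Remark 1.** The controlled model of [2] has five controls $u_i(t)\in[0,1]$: vaccination, personal protection, treatment, adulticide and larvicide. It is the case of (1) in which

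$$
\begin{gathered}
\phi=u_1,\quad w=\omega u_1,\quad \beta_h=(1-\alpha_1u_2)a\beta_{hv},\quad \beta_v=(1-\alpha_1u_2)a\beta_{vh},\\
\delta=(1-\alpha_2u_3)\bar\delta,\quad \sigma=\bar\sigma+\alpha_2u_3,\quad \mu_v=\bar\mu_v+c_mu_4,\quad \Lambda_v=\theta P_a.
\end{gathered}\tag{2}
$$

Bars denote uncontrolled rates, and $\alpha_1,\alpha_2\in[0,1]$. The eggs $E_a\le\Gamma_E$, larvae $L_a\le\Gamma_L$ and pupae $P_a$ satisfy

$$
\begin{aligned}
\dot E_a&=\mu_b(1-E_a/\Gamma_E)N_v-(s+\mu_E+\eta_1u_5)E_a, &\quad \dot P_a&=lL_a-(\theta+\mu_P)P_a,\\
\dot L_a&=sE_a(1-L_a/\Gamma_L)-(l+\mu_L+\eta_2u_5)L_a, & \dot N_v&=\theta P_a-\mu_vN_v.
\end{aligned}\tag{3}
$$

System (3) is cooperative and does not involve the infection. Suppose that its capacities are constant, its rates are positive and $T$-periodic, and the controls are $T$-periodic. Its period map is then monotone and strongly subhomogeneous on an invariant box, and has a strongly positive derivative at the fixed point $0$. By [14, Theorem 2.3.4], such a map has a fixed point, zero or positive, that attracts all nonzero orbits. Periodic parameters and controls in [2] therefore fall under the periodic case.

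### 2.1 Basic properties and thresholds

In the absence of infection, the susceptible and total host populations satisfy

$$
\dot S=\Lambda_h+wN-(\mu_h+\phi+w)S,\qquad \dot N=\Lambda_h-\mu_hN. \tag{4}
$$

This system has a unique solution $(S^0,N^0)$ that is bounded on $\mathbb R$, and both components are bounded away from zero.

As in [2], we work in the feasible region, where all variables are nonnegative and $0<N_h\le N^0(t)$. It is positively invariant, and solutions in it are bounded. We say that the disease is *eradicated* along a solution if $E_h,I_h,E_v,I_v\to0$. Since $\dot N_v=\Lambda_v-\mu_vN_v$, we regard $N_v(t)$ as given.

For $k>0$, let $\dot z=A_k(t)z$ denote the cooperative linear system

$$
\begin{aligned}
\dot z_1&=k\beta_h\frac{S^0}{N^0}(\eta_vz_3+z_4)-(\mu_h+\gamma_h)z_1, &\quad \dot z_2&=\gamma_hz_1-(\mu_h+\delta+\sigma)z_2,\\
\dot z_3&=\beta_v\frac{N_v}{N^0}(\eta_hz_1+z_2)-(\mu_v+\gamma_v)z_3, & \dot z_4&=\gamma_vz_3-\mu_vz_4.
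\end{aligned}\tag{5}
$$

For $k=1$ it is the linearization of the infected equations at the disease-free solution. Define

$$
\mathcal R_0=\inf\{\rho>0:\ \text{all solutions of (5) with }k=\rho^{-2}\text{ tend to }0\}. \tag{6}
$$

By comparison, all solutions of (5) tend to zero whenever $k\mathcal R_0^2<1$. After rescaling $(z_3,z_4)$, taking $k=\rho^{-2}$ is the same as dividing both transmission terms by $\rho$. Hence (6) is the reproduction number of [2] for constant coefficients, and that of [3, 13] for periodic ones.

In the periodic case, $N_v$ is asymptotic to a periodic function $N_v^0$. Either $N_v^0\equiv0$ and $\mathcal R_0=0$, or $N_v^0>0$ and replacing $N_v$ by $N_v^0$ leaves $\mathcal R_0$ unchanged.

We now introduce the second threshold. Let $N^\flat$ be the solution, bounded on $\mathbb R$, of

$$
\dot N^\flat=(1-p)\Lambda_h-(\mu_h+pw)N^\flat. \tag{7}
$$

This is the host population that remains if every susceptible is infected at once and dies with probability $p$. For $t\ge\tau$, let $(S_\tau,N_\tau)$ solve (4) with

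$$
S_\tau(\tau)=0,\qquad N_\tau(\tau)=N^\flat(\tau).
$$

It describes the recovery of that population when transmission stops at time $\tau$. Set

$$
\kappa(t)=\sup_{\tau\le t}\frac{S_\tau(t)}{S^0(t)}\left(\frac{N^0(t)}{N_\tau(t)}\right)^2,\qquad \kappa_*=\limsup_{t\to\infty}\kappa(t),\qquad \mathcal R_*=\kappa_*^{-1/2}. \tag{8}
$$

Letting $\tau\to-\infty$ gives $\kappa\ge1$, and $N_\tau\ge N^\flat$ shows that $\kappa$ is bounded. Thus $0<\mathcal R_*\le1$. This number depends only on $p,\Lambda_h,\mu_h,\phi$ and $w$.

### 2.2 Global eradication

Along a feasible solution, put

$$
M=N_h-p(E_h+I_h)>0,\qquad K=\frac{S_h}{S^0}\left(\frac{N^0}{M}\right)^2. \tag{9}
$$

The first lemma bounds all the nonlinear effects in the hosts by the single factor $K$, evaluated at the time of infection.

**Lemma 1.** *Consider a feasible solution on $[t_0,\infty)$. Let $(z_1,z_2)$ solve the first two equations of (5) with $k$ replaced by $K(t)$, with $(z_3,z_4)=(E_v,I_v)$, and with $(z_1,z_2)=(N^0/M)(E_h,I_h)$ at $t_0$. Then*

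$$
\frac{\eta_hE_h+I_h}{N_h}\le\frac{\eta_hz_1+z_2}{N^0}\qquad\text{for all }t\ge t_0.
$$

*Proof.* See Appendix A. ∎

The second lemma says that, apart from transients, no history of infection makes $K$ larger than the recovery trajectories in (8) do.

**Lemma 2.** *For every $\varepsilon>0$ there is $T_\varepsilon$ such that, for every $t_0$, every feasible solution on $[t_0,\infty)$ satisfies $K(t)\le\kappa(t)+\varepsilon$ for $t\ge t_0+T_\varepsilon$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Assume (H1) and (H2).*

*(i) If $\mathcal R_0<\mathcal R_*$, the disease is eradicated along every feasible solution. Moreover, $S_h-S^0\to0$ and $N_h-N^0\to0$.*

*(ii) In the periodic case, the same holds when $\mathcal R_0=\mathcal R_*$.*

*(iii) If $\mathcal R_0>1$ and $\liminf_{t\to\infty}N_v>0$, the disease is not eradicated along any positive feasible solution.*

*Proof.* See Appendix C. ∎

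Item (iii) is the standard invasion argument and is included for completeness. Item (i) requires no periodicity, no slow variation and no bound on the initial prevalence.

### 2.3 Explicit thresholds and absence of endemic solutions for $p\le1/2$

**Theorem 2.** *(i) If $\phi=w=0$, then for arbitrary $\Lambda_h(t)$ and $\mu_h(t)$ satisfying (H1),*

$$
\mathcal R_*=\begin{cases}1,&p\le1/2,\\ 2\sqrt{p(1-p)},&p>1/2.\end{cases}
$$

*(ii) If $\Lambda_h,\mu_h,\phi,w$ are constant and $\phi+w>0$, then*

$$
\mathcal R_*^2=\inf_{0<x<1}\frac{(1-\pi_1x)^2}{1-\pi_2x-(1-\pi_2)x^{1+(\phi+w)/\mu_h}}, \tag{10}
$$

*where*

$$
\pi_1=\frac{p(\mu_h+w)}{\mu_h+pw},\qquad \pi_2=\frac{pw(\mu_h+\phi+w)}{(\phi+w)(\mu_h+pw)}.
$$

*In this case $\mathcal R_*<1$ for every $p>0$.*

*Proof.* (i) Here $S^0=N^0$ and $N^\flat=(1-p)N^0$. Put $x=N^0(\tau)e^{-\int_\tau^t\mu_h}/N^0(t)$, which covers $(0,1]$ as $\tau$ ranges over $(-\infty,t]$. Then $S_\tau/N^0=1-x$ and $N_\tau/N^0=1-px$, so

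$$
\mathcal R_*^2=\inf_{0<x<1}\frac{(1-px)^2}{1-x}.
$$

For $p\le1/2$ the quotient is at least $1$, and it tends to $1$ as $x\to0$. For $p>1/2$, use the identity

$$
(1-px)^2-4p(1-p)(1-x)=(1-2p+px)^2,
$$

whose right side vanishes at $x=(2p-1)/p\in(0,1)$.

(ii) Put $x=e^{-\mu_h(t-\tau)}$. Solving (7) and (4) shows that $N_\tau/N^0=1-\pi_1x$ and that $S_\tau/S^0$ is the denominator in (10). As $x\to0$, the quotient in (10) equals $1-(2\pi_1-\pi_2)x+o(x)$. Since $\pi_2\le\pi_1$, it takes values below $1$ when $p>0$. ∎

Theorems 1 and 2 give the following result.

**Corollary 1.** *Suppose that $\phi=w=0$ and $\delta(t)\le\sigma(t)$ for all $t$. Then $\mathcal R_0<1$ implies eradication along every feasible solution. In the periodic case, the disease is eradicated along every feasible solution if $\mathcal R_0\le1$, and along no positive one if $\mathcal R_0>1$.*

In epidemiological terms, consider an unvaccinated population and a disease that gives lifelong immunity and kills at most half of its cases. No seasonal pattern and no control schedule can sustain it with $\mathcal R_0<1$.

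For equilibria of the autonomous model, the value $1/2$ is implicit in [2]. Subthreshold equilibria there require $\mathcal R_c<1$, and the formula for $\mathcal R_c$ gives $\mathcal R_c^2>2(1-p)$. Corollary 1 concerns all feasible solutions and time-dependent coefficients.

### 2.4 Sharpness of the threshold

**Theorem 3.** *Let $\Lambda_h,\mu_h,\phi,w$ be $T$-periodic, let $0<p<1$, and let $\rho>\mathcal R_*$. There exist positive constants $\gamma_h,\delta,\sigma,\Lambda_v,\mu_v,\gamma_v,\varepsilon$ with $\delta=p(\delta+\sigma)$, and a bounded function $m\ge0$ whose period is a multiple of $T$, such that the following holds. Model (1) with*

$$
\beta_h=m(t),\qquad\beta_v=\varepsilon m(t),\qquad\eta_h=0,\qquad\eta_v=1
$$

*has $\mathcal R_0\le\rho$ and a positive periodic solution.*

*Proof.* See Appendix D. ∎

Apart from the prescribed rates, the only time dependence in this example is a common factor in the two transmission terms. In (2), that factor is the protection control $u_2$, with $\alpha_1=1$. For $p=0$ we have $\mathcal R_*=1$, which is sharp by Theorem 1(iii).

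**Corollary 2.** *Fix $p\in[0,1)$ and constant rates $\Lambda_h,\mu_h,\phi,w$. The condition $\mathcal R_0<1$ implies global eradication for every choice of the remaining coefficients satisfying (H1) and (H2) if and only if either $p=0$, or $\phi=w=0$ and $p\le1/2$.*

**Remark 2.** Take a vaccine with lifelong protection ($\phi>0$, $w=0$) and $0<p\le1/2$. With constant coefficients there is no endemic equilibrium for $\mathcal R_0\le1$. Indeed, at such an equilibrium put $x=\lambda_hS_h/\Lambda_h$. Then $S_h/S^0=1-x$ and $N_h/N^0\ge1-px$, so

$$
\mathcal R_0^{-2}=\frac{S_h}{S^0}\left(\frac{N^0}{N_h}\right)^2\frac{S_v}{N_v}<1.
$$

Yet Theorems 2 and 3 give endemic periodic solutions with $\mathcal R_0<1$, however small $p$ is. The reason is that, after an outbreak, $S_h/S^0$ returns to $1$ at rate $\mu_h+\phi$, while the dead are replaced only at rate $\mu_h$. For a time, transmission is more efficient than in a disease-free population.

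The example of Theorem 3 uses strongly pulsed forcing. Without vaccination and waning, no special forcing is needed when hosts are long-lived.

**Theorem 4.** *Let $\phi=w=0$, $\mu_h=\varepsilon$ and $\Lambda_h=\varepsilon N^0$ with $N^0$ constant. Let the other coefficients be $T$-periodic and independent of $\varepsilon$. Assume that $\delta+\sigma$ is bounded away from zero and that $\delta=p(\delta+\sigma)$ with $1/2<p<1$. Let $\mathcal R_{00}$ be the number (6) for system (5) with $\mu_h=0$ and $S^0=N^0$. If*

$$
2\sqrt{p(1-p)}<\mathcal R_{00}<1,
$$

*then, for all small $\varepsilon>0$, model (1) has at least two positive $T$-periodic solutions. Moreover, $\mathcal R_0\to\mathcal R_{00}$ as $\varepsilon\to0$.*

*Proof.* See Appendix E. ∎

## 3 Application to the control problem

Consider the model (1)–(3) with constant or $T$-periodic parameters, as in Remark 1. Write $\mathcal R_0(u)$ for the reproduction number under a schedule $u=(u_1,\dots,u_5)$, starting from a positive vector population.

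Treatment does not increase the case fatality, so one value of $p$ serves for all schedules. By Theorem 1, every measurable schedule with $\mathcal R_0(u)<\mathcal R_*$ eradicates the disease, and $\mathcal R_*$ depends on the schedule only through $u_1$. Without vaccination we obtain an exact criterion.

**Theorem 5.** *Assume that $u_1=0$ and $\bar\delta\le\bar\sigma$.*

*(i) A schedule whose period is a multiple of $T$ eradicates the disease from every feasible state if $\mathcal R_0(u)\le1$. It does so from no positive feasible state if $\mathcal R_0(u)>1$.*

*(ii) Assume also that $\bar\delta\le1$, so that treatment in (2) does not lengthen the infectious period. Given a positive feasible state, some measurable schedule eradicates the disease if and only if $\mathcal R_0(0,1,1,1,1)\le1$.*

*Proof.* Item (i) follows from Remark 1 and Corollary 1. It also gives sufficiency in (ii).

For necessity, let $\bar u=(0,1,1,1,1)$ and suppose that $\mathcal R_0(\bar u)>1$. Under $\bar u$, the vector population converges to a positive periodic function. Since (3) is cooperative, the population under any schedule $u$ is at least as large. Furthermore,

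$$
\delta+\sigma=\bar\delta+\bar\sigma+\alpha_2(1-\bar\delta)u_3
$$

is nondecreasing in $u_3$. Hence each entry of $A_k$ under $u$ is at least the corresponding entry under $\bar u$. It follows that $\mathcal R_0(u)\ge\mathcal R_0(\bar u)>1$, and Theorem 1(iii) applies. ∎

Under the hypotheses of (i), finding the cheapest periodic eradication programme amounts exactly to minimizing its cost subject to $\mathcal R_0(u)\le1$. This constraint does not depend on the state of the epidemic.

## 4 Numerical values and discussion

Without vaccination and waning, the elementary comparison argument uses $S_h\le N_h$ and $\liminf N_h/N^0\ge1-p$. It gives eradication for $\mathcal R_0<\sqrt{1-p}$. Table 1 compares this bound with $\mathcal R_*$. Its last two rows follow from (10) with $w=0$.

**Table 1.** Eradication bounds for $\mathcal R_0$ when immunity is lifelong.

| | Formula | $p=0.25$ | $p=0.5$ | $p=0.75$ | $p=0.9$ |
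|---|---|---|---|---|---|
| Elementary bound, $\phi=0$ | $\sqrt{1-p}$ | 0.866 | 0.707 | 0.500 | 0.316 |
| $\mathcal R_*$, $\phi=0$ | Theorem 2(i) | 1 | 1 | 0.866 | 0.600 |
| $\mathcal R_*$, $\phi=\mu_h$ | $\sqrt{1-p^2}$ | 0.968 | 0.866 | 0.661 | 0.436 |
| $\mathcal R_*$, $\phi/\mu_h\to\infty$ | $1-p$ | 0.750 | 0.500 | 0.250 | 0.100 |

The backward bifurcation example of [2] has $\delta=1$ and $\sigma=0.01428$, so $p\approx0.986$ and $\mathcal R_*\approx0.236$. The saddle-node value reported there is $0.2671$. In that example, a bound valid for all forcing is already close to the autonomous threshold.

The dengue parameters of [2] give $p\approx0.007$, so $\mathcal R_*=1$ without vaccination. With the waning vaccine of [2] at full effort ($\phi=1$ and $w=0.05$ per day), formula (10) gives $\mathcal R_*\approx0.32$. The drop occurs because a host may then be infected many times. Vaccination also lowers $\mathcal R_0$, so this does not mean that it is harmful. It means that $\mathcal R_0<1$ alone no longer certifies eradication.

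## 5 Conclusion

We have derived a bound $\mathcal R_*$ below which the reproduction number guarantees eradication in a time-dependent arboviral model with case fatality at most $p<1$. For periodic demography, vaccination and waning, the bound is the best possible. Without vaccination and waning, it equals one exactly when $p\le1/2$. With constant demography, vaccination or waning at a constant positive rate makes a margin necessary at every positive fatality.

These results have limits. The bound is sharp over a class of coefficients, and a particular environment may allow eradication above it. The example of Theorem 3 uses fast rates and the endpoint values $\alpha_1=\eta_v=1$, and is not meant to be realistic. We do not claim that the periodic solutions in Theorems 3 and 4 are stable. Hosts that never recover ($p=1$) and several host species sharing the same vectors are not covered.

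## Appendix A. Proof of Lemma 1

In the appendices we drop the subscript $h$ from the host variables and from $\Lambda_h,\mu_h,\gamma_h$. We write $J=\lambda_hS$, $U=E_v+I_v$ and $\mu_*=\inf\mu>0$. Differential relations hold almost everywhere.

Fix $t>t_0$. For $t_0\le s\le t$ define

$$
\begin{aligned}
f_I(s)&=e^{-\int_s^t(\delta+\sigma)}, &\quad f_E(s)&=\eta_he^{-\int_s^t\gamma}+\int_s^t\gamma(r)e^{-\int_s^r\gamma}f_I(r)\,dr,\\
d_I(s)&=\int_s^t\delta(r)e^{-\int_s^r(\delta+\sigma)}dr, & d_E(s)&=\int_s^t\gamma(r)e^{-\int_s^r\gamma}d_I(r)\,dr.
\end{aligned}
$$

For a host in the indicated class at time $s$, and ignoring natural death, $f$ is its expected infectiousness at time $t$ and $d$ is its probability of dying by time $t$. With primes denoting $d/ds$,

$$
f_I'=(\delta+\sigma)f_I,\quad d_I'=(\delta+\sigma)d_I-\delta,\quad f_E'=\gamma(f_E-f_I),\quad d_E'=\gamma(d_E-d_I).
$$

By (H2), $0\le d_E,d_I\le p$. Also $(d_I/f_I)'=-\delta/f_I\le0$, so $d_I(r)\le f_I(r)d_I(s)/f_I(s)$ for $r\ge s$. Inserting this in the definition of $d_E$ gives

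$$
d_Ef_I\le d_If_E. \tag{11}
$$

Let $g(s)=\int_s^t\Lambda(r)e^{\int_s^r\mu}dr\ge0$, so that $g'=-\Lambda-\mu g$. Put

$$
F=f_EE+f_II,\qquad D=d_EE+d_II,\qquad W=N-D+g,\qquad W^0=N^0+g.
$$

Then $W\ge M+g>0$, and (11) gives $d_EF\le f_ED$. From (1),

$$
F'=-\mu F+f_EJ,\qquad D'=-\mu D+d_EJ-\delta I,
$$

and therefore

$$
W'=-\mu W-d_EJ,\qquad (W^0)'=-\mu W^0.
$$

It follows that

$$
\left(\frac FW\right)'=J\,\frac{f_EW+d_EF}{W^2}\le f_EJ\,\frac{N+g}{(M+g)^2}\le\frac{f_E}{W^0}\cdot\frac{JNN^0}{M^2}. \tag{12}
$$

The last step uses $(N+g)/(M+g)\le N/M$ and $(N^0+g)/(M+g)\le N^0/M$, which hold because $M\le N\le N^0$.

By (9),

$$
\frac{JNN^0}{M^2}=K\beta_h\frac{S^0}{N^0}(\eta_vE_v+I_v),
$$

which is the input in the equation for $z_1$. Hence the right side of (12) equals $(\widehat F/W^0)'$, where $\widehat F=f_Ez_1+f_Iz_2$. At $s=t_0$,

$$
\frac FW\le\frac F{M+g}\le\frac{N^0}M\,\frac F{N^0+g}=\frac{\widehat F}{W^0}.
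$$

Thus $F/W\le\widehat F/W^0$ at $s=t$. There $f_E=\eta_h$, $f_I=1$ and $D=g=0$, so this is the stated inequality. ∎

## Appendix B. Proof of Lemma 2

Put $Q=M-pS$, $Z=(1-p)(E+I)$ and $\chi=\phi+(1-p)w$. Then $R=Q-(1-p)S-Z$, and (1) gives

$$
\begin{aligned}
\dot S&=\Lambda+wQ-(\mu+\chi)S-\big[J+wZ\big],\\
\dot Q&=(1-p)\Lambda-(\mu+pw)Q+p\chi S+\big[pwZ+(p(\delta+\sigma)-\delta)I\big].
\end{aligned}\tag{13}
$$

Both brackets are nonnegative. Without them, (13) is system (4) in the variables $(S,N-pS)$.

**A comparison property.** Let $(\tilde S,\tilde N)$ solve (4) on $[\tau,t]$, and put $\tilde Q=\tilde N-p\tilde S$. We claim that

$$
Q(\tau)\ge\tilde Q(\tau)\ \text{ and }\ S(t)\ge\tilde S(t)\quad\Longrightarrow\quad M(t)\ge\tilde N(t). \tag{14}
$$

The differences $x=S-\tilde S$ and $y=Q-\tilde Q$ satisfy

$$
\dot x\le wy-(\mu+\chi)x,\qquad \dot y\ge p\chi x-(\mu+pw)y.
$$

Suppose that $y(t)<0$, and let $t_1\in[\tau,t)$ be the last zero of $y$. On $[t_1,t]$ the function $xe^{\int(\mu+\chi)}$ is nonincreasing and has a nonnegative final value. Hence $x\ge0$ there. The second inequality and $y(t_1)=0$ then give $y(t)\ge0$, a contradiction. So $y(t)\ge0$, and $M(t)-\tilde N(t)=y(t)+px(t)\ge0$.

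**Choice of the comparison solution.** Let $Q^-$ solve (7) with $Q^-(t_0)=Q(t_0)$. Since $S\ge0$, (13) gives $Q\ge Q^-$. For $\tau\in[t_0,t]$, let $(\tilde S_\tau,\tilde N_\tau)$ solve (4) with value $(0,Q^-(\tau))$ at time $\tau$. The first hypothesis of (14) holds for each of these solutions.

Write $e=e^{-\mu_*(t-t_0)}$. The constants below depend only on the bounds in (H1) and on $p$. We have $Q^-(\tau)-N^\flat(\tau)=O(e^{-\mu_*(\tau-t_0)})$. In the variables $(S,N-S)$, system (4) is cooperative with column sums $-\mu$, so it contracts $\ell^1$ distances at rate at least $\mu_*$. Consequently

$$
(\tilde S_\tau,\tilde N_\tau)(t)=(S_\tau,N_\tau)(t)+O(e)
$$

uniformly in $\tau\in[t_0,t]$. There are two cases.

If $S(t)\le\tilde S_{t_0}(t)$, then by continuity and $\tilde S_t(t)=0$ some $\tau$ satisfies $\tilde S_\tau(t)=S(t)$. By (14), $M(t)\ge\tilde N_\tau(t)$. Since $S^0$ and $N_\tau$ are bounded away from zero, $K(t)\le\kappa(t)+O(e)$ when $t-t_0$ is large.

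If $S(t)>\tilde S_{t_0}(t)$, then (14) gives $M(t)\ge\tilde N_{t_0}(t)=N^0(t)+O(e)$. Moreover,

$$
\frac d{dt}(S^0-S)=J+w(N^0-N+E+I)-(\mu+\phi+w)(S^0-S), \tag{15}
$$

so $S(t)\le S^0(t)+O(e)$. Hence $K(t)\le1+O(e)\le\kappa(t)+O(e)$ when $t-t_0$ is large. ∎

## Appendix C. Proof of Theorem 1

Let $z=(z_1,z_2,E_v,I_v)$ be as in Lemma 1. Since $\lambda_vS_v=\lambda_vN_v-\lambda_vU$, that lemma gives the componentwise inequality

$$
\dot z\le A_{K(t)}(t)z-\lambda_vU\,\mathbf e_3, \tag{16}
$$

where $\mathbf e_3$ is the third unit vector.

In (i) and (ii) it suffices to show that $U\to0$. Indeed, $J\le\beta_hU$ then gives $E,I\to0$. The equation for $N$ and (15) then give $N-N^0\to0$ and $S-S^0\to0$.

**(i)** Choose $k>\kappa_*$ with $k\mathcal R_0^2<1$. By Lemma 2, $K(t)\le k$ for large $t$. By (16), $z$ is eventually bounded above by a solution of (5), and that solution tends to zero.

**(ii)** Since $\mathcal R_0=\mathcal R_*>0$, we have $N_v^0>0$, and neither $\beta_h$ nor $\beta_v$ vanishes almost everywhere. Use $N_v^0$ in (5). Its monodromy matrix is then nonnegative and irreducible. Its spectral radius is less than $1$ for $k<\kappa_*$, and hence at most $1$ for $k=\kappa_*$. The Perron–Frobenius theorem gives a positive $T$-periodic vector $\ell(t)$ and a number $\nu\le0$ with

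$$
\dot\ell+A_{\kappa_*}^{\mathsf T}\ell=\nu\ell.
$$

Suppose that $U\not\to0$. Translate the solution by suitable multiples of $T$ and apply the Arzelà–Ascoli theorem. This is allowed because $\dot N\ge\Lambda-(\mu+\delta)N$ keeps $N$ away from zero. We obtain a feasible solution of the limiting periodic system that is bounded on $\mathbb R$ and has $U\not\equiv0$.

For this solution, let $t_0\to-\infty$ in both lemmas. Since $\kappa$ is periodic, Lemma 2 gives $K\le\kappa_*$ on $\mathbb R$. Lemma 1 gives (16) on $\mathbb R$, where $(z_1,z_2)$ is now the bounded solution of its two equations. The bounded function $V=\ell\cdot z\ge0$ therefore satisfies

$$
\dot V\le-\ell_3\lambda_vU.
$$

Hence $\lambda_vU$ is integrable on $\mathbb R$. From $\frac d{dt}U^2\le2N_v^0\lambda_vU-2\mu_vU^2$ and the boundedness of $U$, we get

$$
U(t)^2\le2\max N_v^0\int_{-\infty}^t\lambda_vU\ \longrightarrow\ 0\qquad\text{as }t\to-\infty.
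$$

Then $z\to0$ and $V\to0$ as $t\to-\infty$. Since $V$ is nonnegative and nonincreasing, $V\equiv0$. This contradicts $U\not\equiv0$.

**(iii)** Suppose that the disease is eradicated along a positive feasible solution. Then $S/S^0$, $N/N^0$ and $S_v/N_v$ tend to $1$. For any $q\in(0,1)$ and large $t$,

$$
S/N\ge qS^0/N^0,\qquad S_v/N\ge qN_v/N^0.
$$

Thus $(E,I,E_v/q,I_v/q)$ is a positive supersolution of (5) with $k=q^2$, and it tends to zero. All solutions of that system then tend to zero, so $\mathcal R_0\le1/q$. Letting $q\to1$ contradicts $\mathcal R_0>1$. ∎

## Appendix D. Proof of Theorem 3

We prescribe the force of infection and then recover $m$. A train of pulses first depletes the hosts. Many generations of transmission then take place in a window where $K$ exceeds $\rho^{-2}$.

**Step 1: the force of infection.** Let $k=\rho^{-2}<\kappa_*$. By (8) and continuity, there are $\tau<t_*$, a window $\mathcal I=[t_*,t_*+2d]$ with $d>0$, and positive constants $a_0,b_0$ such that

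$$
a_0b_0<1,\qquad k\frac{S^0N_\tau}{N^0S_\tau}<a_0\quad\text{and}\quad\frac{N_\tau}{N^0}<b_0\quad\text{on }\mathcal I. \tag{17}
$$

Let $\mathcal I'=[t_*+d,t_*+2d]$. We shall choose an integer $n$, then $\varepsilon$, then $L\ge1$, and finally $h\in(0,1/n)$. The positive constants $C$ are independent of all four, while $c_n$ and $C_n$ may depend on $n$ only. They may change from line to line.

Take a multiple $\Theta$ of $T$ with $\Theta>n+1+t_*+2d-\tau$. Define a $\Theta$-periodic function $\lambda$ on $[\tau-n-1,\tau-n-1+\Theta)$ by

$$
\lambda=\begin{cases}n/h&\text{on the pulses }[\tau-j/n-h,\ \tau-j/n],\quad j=0,\dots,n^2,\\ 1/n&\text{on }\mathcal I,\\ 0&\text{elsewhere.}\end{cases}
$$

Set $\gamma=L$, $\delta=pL$ and $\sigma=(1-p)L$. With $\lambda_h=\lambda$, the host equations are linear and cooperative, with column sums at most $-\mu_*$. They have a unique $\Theta$-periodic solution. It is positive and satisfies $N\le N^0$.

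**Step 2: host estimates.** The integral of $\lambda$ over a period is at most $C_n$. Since $\dot S\ge\Lambda-(\lambda+C)S$, we have $S\ge c_n$ everywhere. Integrating the equations for $E$ and $I$ over a period gives

$$
\int_0^\Theta(E+I)\le C_n/L.
$$

At the end of each pulse, $S\le Ce^{-n}+Ch$. Since $\dot S\le C$, it follows that $S\le C/n$ on $[\tau-n,\tau]$. The second equation of (13) now yields

$$
|Q(\tau)-N^\flat(\tau)|\le C/n+C_n/L.
$$

On $(\tau,t_*+2d]$ we have $J\le C/n$. Gronwall's inequality applied to (13) gives

$$
|S-S_\tau|+|M-N_\tau|\le C/n+C_n/L\qquad\text{on }\mathcal I. \tag{18}
$$

Next,

$$
E(t)=\int_{-\infty}^te^{-L(t-s)-\int_s^t\mu}J(s)\,ds,\qquad I(t)=\int_{-\infty}^tL(t-s)e^{-L(t-s)-\int_s^t\mu}J(s)\,ds.
$$

For $t\in\mathcal I$, the contribution of $s\le\tau$ is exponentially small in $L$, uniformly in $h$. Also $c_n\le J\le C$ on $\mathcal I$. Therefore

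$$
E,I\le C_n/L\ \text{ on }\mathcal I,\qquad E,I\ge c_n/L\ \text{ on }\mathcal I'. \tag{19}
$$

In particular, (18) also holds with $N$ in place of $M$.

**Step 3: the vectors.** Set $\Lambda_v=\mu_v=\gamma_v=L$ and $N_v=1$. Consider

$$
\dot Y=2\varepsilon\lambda I(1-\sqrt Y)-2LY.
$$

The right side is continuous and decreasing in $Y$, and $[0,1]$ is positively invariant. Forward solutions are thus unique, and the period map has a fixed point. The resulting periodic solution is positive, because it is not identically zero and satisfies $\dot Y\ge-2LY$.

Put $U=\sqrt Y$ and $m=\lambda N/U$. With the coefficients in the theorem,

$$
\lambda_h=\lambda,\qquad \lambda_v=\varepsilon\lambda I/U,\qquad \dot U=\lambda_v(1-U)-LU.
$$

Take $S_v=1-U$, and let $E_v,I_v$ be the periodic solutions of their linear equations. They are positive and their sum is $U$. We have obtained a positive periodic solution of (1).

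From $Y(t)\le2\varepsilon\int_{-\infty}^te^{-2L(t-s)}\lambda I\,ds$ and (19),

$$
Y\le C_n\varepsilon\ \text{ everywhere},\qquad Y\le C_n\varepsilon/L^2\ \text{ on }\mathcal I. \tag{20}
$$

**Step 4: the reproduction number.** In (5), substitute $z_1=Ey_1$, $z_2=Iy_2$ and $z_3+z_4=Uy_3$. This gives the cooperative system

$$
\dot y_1=q_1(ay_3-y_1),\qquad\dot y_2=q_2(y_1-y_2),\qquad\dot y_3=q_3(by_2-y_3), \tag{21}
$$

where

$$
q_1=\frac JE,\quad q_2=\frac{LE}I,\quad q_3=\frac{\varepsilon\lambda I(1-U)}Y,\quad a=k\frac{S^0N}{N^0S},\quad b=\frac N{N^0(1-U)}.
$$

Fix $n$ large and then $\varepsilon$ small. By (17)–(20), for all large $L$ and all $h$:

- $a\le a_0$ and $b\le b_0$ on $\mathcal I$;
- $q_1,q_2,q_3\ge c_nL$ on $\mathcal I'$;
- $a\le C_n$ and $b\le2$ everywhere.

We bound the transition matrices of (21) in the maximum norm by using supersolutions.

*On the window.* Since $a_0b_0<1$, there is a positive vector $\xi$ with $a_0\xi_3<\xi_1<\xi_2$ and $b_0\xi_2<\xi_3$. It is a constant supersolution on $\mathcal I$. For a suitable $c_n>0$, the function $\xi e^{-c_nL(t-t_*-d)}$ is a supersolution on $\mathcal I'$. The transition across $\mathcal I$ therefore has norm at most $Ce^{-c_nL}$.

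*On a pulse.* With $C_n$ the bound on $a$, the function $(2C_n,1,2)\exp(2C_n\int q_2)$ is a supersolution. By (19) and $\dot I\ge-(L+C)I$, we have $I\ge(c_n/L)e^{-(L+C)\Theta}$ everywhere. Thus $q_2$ is bounded independently of $h$. Given $L$, choose $h$ so that $\int q_2\le1$ over each pulse. Each pulse then contributes a factor bounded in terms of $n$ alone.

*Elsewhere.* Here $q_1=q_3=0$, so $(1,1,1)$ is a solution and the norm is $1$.

There are $n^2+1$ pulses per period. The monodromy matrix of (21) consequently has norm at most $C_ne^{-c_nL}$, which is less than $1$ for large $L$. All nonnegative solutions of (5), and hence all its solutions, tend to zero. By (6), $\mathcal R_0\le\rho$. ∎

## Appendix E. Proof of Theorem 4

Divide all populations by $N^0$, take $N_v=N_v^0$, and write $(E,I,E_v,I_v)=\varepsilon z$. The equations for $z$ extend smoothly to $\varepsilon=0$. With $j=\beta_h(\eta_vz_3+z_4)S/N$, the remaining equations are

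$$
\dot S=\varepsilon(1-S-j),\qquad\dot N=\varepsilon(1-N-\delta z_2).
$$

For $\varepsilon>0$, the $T$-periodic solutions correspond to the zeros of

$$
G=(G_1,G_2,G_3)=\left(z(T)-z(0),\ \int_0^T(1-S-j)\,dt,\ \int_0^T(1-N-\delta z_2)\,dt\right).
$$

This is a $C^1$ function of the initial values and of $\varepsilon$, including at $\varepsilon=0$.

At $\varepsilon=0$, the variables $S$ and $N$ are constant, and $(z_1,z_2,Nz_3,Nz_4)$ solves (5) with $\mu_h=0$ and $k=S/N^2$. As in Appendix C, the monodromy matrix is irreducible. Its Perron root $r(k)$ is simple. We have $r'(k)>0$, because the derivative of the matrix in $k$ is nonnegative and nonzero and the Perron vectors are positive. Moreover, $r(\mathcal R_{00}^{-2})=1$. Continuity in $\mu_h$ and strict monotonicity in $k$ give $\mathcal R_0\to\mathcal R_{00}$.

For $\varepsilon=0$ and $z(0)>0$, the equation $G_1=0$ therefore defines the surface

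$$
S=N^2/\mathcal R_{00}^2,\qquad z(0)=\alpha\zeta(N),\quad\alpha>0,
$$

where $\zeta(N)$ is the normalized Perron vector. The differential of $G_1$ is onto along this surface. Indeed, its derivative in $z(0)$ has as range the hyperplane annihilated by the left Perron vector, and its derivative in $S$ is transverse to that hyperplane because $r'>0$.

On the surface, integrating the equations for $z_1$ and $z_2$ gives $\int_0^T\delta z_2=p\int_0^Tj$. In the coordinates $(N,\alpha)$ we thus have

$$
G_3-pG_2=T(1-p+pS-N),\qquad G_2=T(1-S)-\alpha c(N),
$$

with $c(N)>0$. The zeros of $G$ are given by

$$
N=1-p+pS,\qquad\frac{(1-p+pS)^2}S=\mathcal R_{00}^2,\qquad\alpha=\frac{T(1-S)}{c(N)}.
$$

On $(0,1]$, the function $(1-p+pS)^2/S$ decreases from $+\infty$ to $4p(1-p)$, reached at $S=(1-p)/p$, and then increases to $1$. By hypothesis there are two roots in $(0,1)$, and both satisfy $N\ne2pS$. At each root,

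$$
\partial_N(G_3-pG_2)=T\left(\frac{2pS}N-1\right)\ne0,\qquad\partial_\alpha(G_3-pG_2)=0,\qquad\partial_\alpha G_2<0.
$$

Both zeros of $G$ are therefore nondegenerate, and the implicit function theorem continues them to small $\varepsilon>0$. The resulting periodic solutions are positive, since at $\varepsilon=0$ we have $z>0$, $S>0$, $S_v=N_v^0>0$ and $R=(1-p)(1-S)>0$. ∎
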